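\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{A Short Proof of the Axioms for\\ Gentle Quantum Leakage with Nonzero Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gentle quantum leakage, introduced by Farokhi and Kim, quantifies what an eavesdropper can learn if she may disturb the state by more than $\alpha$ with probability at most $\delta$. We give a short proof of their main result, that this quantity satisfies positivity, independence, and unitary invariance. The proof works directly from the guessing game. Its one estimate is that a vector is no farther from a line than from any point on that line. We show that weakly gentle leakage vanishes only for constant encodings whenever $(\alpha,\delta)\neq(0,0)$, and that this assertion is false at $(0,0)$. Unitary invariance is obtained for both weakly and strongly gentle leakage. The same measurement gives an explicit lower bound for finite alphabets. A qubit example shows that the depolarizing formula and the cloning lower bound of the original paper fail as stated.
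\end{abstract}

\section{Introduction}
An eavesdropper on a quantum link, such as the one in the BB84 protocol~\cite{bb84}, has to balance two goals. Her measurement should be informative, yet it should change the transmitted state so little that nobody notices. Farokhi and Kim~\cite{fk} quantified this balance by combining maximal leakage~\cite{iwk,farokhi} with gentle measurements~\cite{ar}. Their \emph{gentle quantum leakage} has a weak version, in which some implementation of the measurement must be gentle, and a strong version, in which all implementations must be.

We take the main theorem of~\cite{fk} to be its first announced result, that this quantity obeys the axioms of positivity, independence, and unitary invariance~\cite[Propositions~1 and~2]{fk}. (The one statement labelled as a theorem there is a cloning result attributed to~\cite{npr}.) The substantial claim is that every non-constant encoding has positive weakly gentle leakage. The original proof passes through Sibson information and its vanishing criterion. It then builds a three-outcome measurement and checks gentleness by a perturbation expansion, which requires both $\alpha>0$ and $\delta>0$.

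The closest later work is by Butucea, Johannes, and Stein. They introduced the quantum label switch and proved a gentle Neyman--Pearson lemma~\cite{bjs1}. They also showed, with an optimal constant, that differentially private measurements have gentle implementations~\cite{bjs2,bjs3}. Together with the formula for maximal leakage in~\cite{iwk}, these results give a second proof of the claim for $\alpha>0$. Their gentleness bound is established for pure states and then extended to mixed states by a separate proposition~\cite[Propositions~2 and~3]{bjs3}.

In this paper, we keep their measurement and simplify its analysis. We write each measurement operator as a multiple of $I+K$. The disturbance is then at most the norm of $K$, for pure and mixed states alike, with no expansion and no optimization over states. Next, we exhibit a fair bit that the eavesdropper guesses with probability above one half. This removes Sibson information from the argument. Beyond linear algebra, the proof uses only two textbook properties of trace distance.

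The result covers every $(\alpha,\delta)\neq(0,0)$. The statement in~\cite{fk} does not exclude $(0,0)$, but its ``only if'' part is false there, so this restriction cannot be removed. We also obtain unitary invariance of the weak version, which was left unresolved in~\cite{fk}. Three further claims of~\cite{fk}, concerning depolarizing noise, approximate cloning, and commuting states, are false as stated. We refute them with one example and give a valid lower bound in place of the cloning bound.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the entire proof of the main theorem. Section~\ref{sec:bounds} gives the bounds and counterexamples, Section~\ref{sec:num} treats the BB84 encoding, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
States are density operators on a Hilbert space of finite dimension $d$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the induced operator norm. The trace distance is $\|\rho-\sigma\|_{\tr}:=\frac12\tr|\rho-\sigma|$, which is unchanged by unitary conjugation. We use two standard facts~\cite[Chapter~9]{wilde}. First, trace distance does not increase under a partial trace. Second, the pure states given by unit vectors $u$ and $v$ are at trace distance $\sqrt{1-|\langle u,v\rangle|^2}$. By Pythagoras, this is the Euclidean distance from $u$ to the line $\mathbb{C}v$.

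A positive operator valued measure (POVM) is a finite family $\F=\{F_y\}$ of positive semi-definite operators that sum to $I$. An implementation of $\F$ is a family $\B=\{B_y\}$ of operators on the same space with $B_y^\dag B_y=F_y$. On input $\rho$, outcome $y$ has probability $\tr(\rho F_y)$. When this is positive, the state left behind is
\[
\rho_{\B|y}:=\frac{B_y\rho B_y^\dag}{\tr(\rho F_y)}.
\]

The data is a discrete random variable $X\in\X$ with $p_X(x)>0$ for all $x$. The value $x$ is encoded in the state $\rho^x$ of a system $A$. The eavesdropper, Eve, observes an outcome $Y$ with $\Prob\{Y=y\mid X=x\}=\tr(\rho^xF_y)$.

\begin{definition}[Gentle Measurements~\cite{fk}]\label{def:gentle}
Let $\alpha,\delta\in[0,1]$. A POVM is \emph{$(\alpha,\delta)$-weakly gentle} on $\{\rho^x\}_{x\in\X}$ if some implementation $\B$ satisfies
\begin{equation}\label{eq:gentle}
\Prob\big\{\|\rho^x_{\B|Y}-\rho^x\|_{\tr}\le\alpha\ \text{for all }x\big\}\ge1-\delta.
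\end{equation}
It is \emph{$(\alpha,\delta)$-strongly gentle} if every implementation does. In~\eqref{eq:gentle}, $x$ ranges over the values for which the post-measurement state is defined.
\end{definition}

\section{Axioms for Leakage with Gentle Measurements}\label{sec:main}
Eve targets a possibly randomized function $Z$ of $X$ and forms a guess $\widehat Z$ from $Y$. Thus $Z-X-Y-\widehat Z$ is a Markov chain, with $Z$ and $\widehat Z$ in a common finite set.

\begin{definition}[Gentle Quantum Leakage~\cite{fk}]
The weakly gentle leakage is
\begin{equation}\label{eq:leak}
\Lk_{(\alpha,\delta)}(X\to A)_\rho:=\sup_{\F}\sup_{Z,\widehat Z}\log_2\frac{\Prob\{Z=\widehat Z\}}{\max_z\Prob\{Z=z\}},
\end{equation}
where $\F$ ranges over the $(\alpha,\delta)$-weakly gentle POVMs. Using strongly gentle POVMs instead defines $\overline\Lk_{(\alpha,\delta)}(X\to A)_\rho$. Using all POVMs defines the maximal quantum leakage $\Q(X\to A)_\rho$ of~\cite{farokhi}.
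\end{definition}

We omit the argument $(X\to A)_\rho$ from now on. The POVM $\{I\}$ is always weakly gentle. If no POVM is strongly gentle, we set $\overline\Lk_{(\alpha,\delta)}=0$, a convention implicit in~\cite{fk}.

The only estimate we need says that an operator close to a multiple of the identity barely moves any state.

\begin{lemma}[Disturbance]\label{lem:line}
If $B_y$ is a scalar multiple of $I+K$, then $\|\rho_{\B|y}-\rho\|_{\tr}\le\|K\|$ for every state $\rho$ on which outcome $y$ can occur.
\end{lemma}

\begin{proof}
Let the unit vector $u$ purify $\rho$, and put $v:=u+(K\otimes I)u$. Then $v/\|v\|$ purifies $\rho_{\B|y}$. Hence
\[
\|\rho_{\B|y}-\rho\|_{\tr}\le\operatorname{dist}(u,\mathbb{C}v)\le\|u-v\|\le\|K\|.\qedhere
\]
\end{proof}

We can now prove the three axioms.

\begin{theorem}[Positivity, Independence, and Unitary Invariance]\label{thm:main}
Let $\alpha,\delta\in[0,1]$.
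\begin{enumerate}
\item[(i)] Both $\Lk_{(\alpha,\delta)}$ and $\overline\Lk_{(\alpha,\delta)}$ are non-negative. Both are zero if all the states $\rho^x$ are equal.
\item[(ii)] If $(\alpha,\delta)\neq(0,0)$ and the states are not all equal, then $\Lk_{(\alpha,\delta)}>0$.
\item[(iii)] For any unitary $U$, both leakages are unchanged when each $\rho^x$ is replaced by $U\rho^xU^\dag$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Always guessing the most likely value of $Z$ makes the ratio in~\eqref{eq:leak} equal to one. If the states are equal, then $\widehat Z$ is independent of $Z$, so the ratio is at most one.

(ii) Suppose that $\Delta:=\rho^a-\rho^b\neq0$. Let $H$ act as $+1$ on the eigenspaces of $\Delta$ with non-negative eigenvalue and as $-1$ on the others. Then $H=H^\dag$, $H^2=I$, and $\tr(H\Delta)=\tr|\Delta|$. For $t\in[0,1]$, define a measurement with outcomes $s=\pm1$ by
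\begin{equation}\label{eq:switch}
B_{t,s}:=\frac{I+stH}{\sqrt{2(1+t^2)}},\quad B_{t,s}^\dag B_{t,s}=\frac I2+\frac{stH}{1+t^2}.
\end{equation}
Eve uses $t=\alpha$ with probability $1-\delta$ and $t=1$ otherwise. That is, her four operators are $\sqrt{1-\delta}\,B_{\alpha,\pm1}$ and $\sqrt\delta\,B_{1,\pm1}$. The first two outcomes have total probability $1-\delta$ on every input, and they move each state by at most $\alpha$ by Lemma~\ref{lem:line}. So~\eqref{eq:gentle} holds. With the guess $\widehat Z:=s$, we get $\E[\widehat Z\mid X=x]=\eta\tr(H\rho^x)$, where
\[
\eta:=(1-\delta)\frac{2\alpha}{1+\alpha^2}+\delta>0.
\]

Let the target $Z\in\{-1,1\}$ have conditional mean $p_X(b)$ given $X=a$, conditional mean $-p_X(a)$ given $X=b$, and conditional mean zero otherwise. Then $\E[Z]=0$, so $Z$ is uniform. The ratio in~\eqref{eq:leak} is therefore
\begin{align*}
2\,\Prob\{Z=\widehat Z\}&=1+\E[Z\widehat Z]\\
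&=1+\eta\,p_X(a)p_X(b)\tr|\Delta|>1,
\end{align*}
because $Z$ and $\widehat Z$ are independent given $X$.

(iii) Conjugate the states, the POVM, and its implementation by $U$. This is a bijection on POVMs, and it matches their implementations one to one. It preserves the law of $Y$ given $X$. It also conjugates each post-measurement state by $U$, and so preserves the distances in~\eqref{eq:gentle}. Hence~\eqref{eq:gentle} holds for some, or for all, implementations after conjugation exactly when it did before, and the ratios in~\eqref{eq:leak} are the same.
\end{proof}

Since $\Lk_{(\alpha,\delta)}$ is non-decreasing in $\alpha$, part~(iii) also implies the weak data-processing inequality of~\cite[Proposition~3]{fk}, which bounds the leakage after a unitary by the original leakage at a larger $\alpha$.

\begin{remark}[Origin of the Ingredients]
At $t=1$,~\eqref{eq:switch} is Helstrom's test~\cite{helstrom}. For $0<t<1$, it is the quantum label switch~\cite[Lemma~9]{bjs1} applied to that test, in different notation. Purification is used in the same way in a standard proof of the gentle measurement lemma~\cite[Chapter~9]{wilde}. Bounding the sine of the angle between $u$ and $(I+K)u$ by $\|K\|$ is familiar from operator trigonometry~\cite{gustafson}. What we add is the combination of these ideas into a direct proof.
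\end{remark}

\begin{remark}[Differential Privacy]
Lemma~\ref{lem:line} also recovers the gentleness bound of~\cite[Corollary~4]{bjs3}. If the eigenvalues of $F_y$ lie in $[m^2,e^\epsilon m^2]$ with $m>0$, then $\sqrt{F_y}=\frac m2(1+e^{\epsilon/2})(I+K)$ with $\|K\|\le\tanh(\epsilon/4)$.
\end{remark}

\section{Bounds Without Cloning}\label{sec:bounds}
For the rest of the paper, $\X$ is finite. To evaluate the leakage, we use a theorem of Issa, Wagner, and Kamath~\cite[Theorem~1]{iwk}. For finite-valued $X$ and $Y$, with $X$ of full support, it states that the inner supremum in~\eqref{eq:leak} equals $\log_2\sum_y\max_x\Prob\{Y=y\mid X=x\}$. In our setting this is $\log_2g(\F)$, where
\[
g(\F):=\sum_y\max_x\tr(\rho^xF_y).
\]
The measurement~\eqref{eq:switch} then gives a quantitative form of Theorem~\ref{thm:main}(ii). We include the elementary upper bound, which contains~\cite[Proposition~4]{fk}.

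\begin{proposition}[Explicit Bounds]\label{prop:bounds}
Let $D:=\max_{a,b}\|\rho^a-\rho^b\|_{\tr}$. For all $\alpha,\delta\in[0,1]$,
\[
\Lk_{(\alpha,\delta)}\ge\log_2\Big(1+(1-\delta)\frac{2\alpha D}{1+\alpha^2}+\delta(2^{\Q}-1)\Big).
\]
Moreover, $\overline\Lk_{(\alpha,\delta)}\le\Lk_{(\alpha,\delta)}\le\Q\le\log_2\min\{|\X|,d\}$.
\end{proposition}

\begin{proof}
Choose $a,b$ attaining $D$, and take $t=\alpha$ in~\eqref{eq:switch}. Selecting $x=a$ for $s=1$ and $x=b$ for $s=-1$ shows that this POVM has $g\ge1+2\alpha D/(1+\alpha^2)$. Use it with probability $1-\delta$, use an arbitrary POVM $\F$ otherwise, and record the choice in the outcome. As before,~\eqref{eq:gentle} holds. The resulting $g$ is the weighted average of the two values, and the supremum over $\F$ gives the lower bound.

For the upper bound, $\max_x\tr(\rho^xF_y)$ is at most both $\sum_x\tr(\rho^xF_y)$ and $\tr F_y$. These sum over $y$ to $|\X|$ and $d$. The remaining inequalities follow from the inclusions between the three classes of POVMs.
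\end{proof}

The next result shows that $(0,0)$ must be excluded from Theorem~\ref{thm:main}(ii). It also limits how large any lower bound can be.

\begin{proposition}[Invertible States]\label{prop:det}
If every $\rho^x$ is invertible, then $\Lk_{(0,0)}=0$. Furthermore, the encoding
\begin{equation}\label{eq:pair}
\rho^0=\diag(3/4,1/4),\qquad\rho^1=\diag(1/4,3/4)
\end{equation}
has $\Lk_{(0.1,0)}\le\log_2(6/5)$.
\end{proposition}

\begin{proof}
Let $\B$ satisfy~\eqref{eq:gentle} with $\delta=0$, and fix $y$ with $F_y\neq0$. Each $c_x:=\tr(\rho^xF_y)$ is positive, so outcome $y$ moves each state by at most $\alpha$. Taking determinants in the definition of $\rho^x_{\B|y}$ gives
\begin{equation}\label{eq:det}
c_x^d\det\rho^x_{\B|y}=\det F_y\,\det\rho^x.
\end{equation}
If $\alpha=0$, then $c_x^d=\det F_y$ does not depend on $x$. Hence $g(\F)=1$.

Now consider~\eqref{eq:pair} with $\alpha=0.1$. For qubit states, trace distance equals the operator norm of the difference. Thus the larger eigenvalue of $\rho^x_{\B|y}$ lies in $[0.65,0.85]$, and its determinant lies in $[0.1275,0.2275]$. Since $\det\rho^0=\det\rho^1$, equation~\eqref{eq:det} bounds both $c_0/c_1$ and $c_1/c_0$ by $\sqrt{91/51}<3/2$. Therefore $\max\{c_0,c_1\}\le\frac35(c_0+c_1)$. Summing over $y$ gives $g(\F)\le6/5$.
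\end{proof}

\begin{remark}[Three Claims That Fail]
Measuring~\eqref{eq:pair} in the computational basis shows that $2^{\Q}\ge3/2$. Each claim below therefore contradicts the bound $2^{\Lk_{(0.1,0)}}\le6/5$.
\begin{itemize}
\item According to~\cite[Corollary~3]{fk}, commuting states have $\Lk_{(\alpha,\delta)}=\Q$. This would give at least $3/2$.
\item According to~\cite[Proposition~5]{fk}, the channel $\rho\mapsto(1-p)\rho+pI/d$ changes $2^{\Lk}$ to $p+(1-p)2^{\Lk}$. The pair~\eqref{eq:pair} arises at $p=1/2$ from $\ket0$ and $\ket1$, which leak one bit without disturbance. This would give $3/2$.
\item For qubits, the cloning bound~\cite[Proposition~6]{fk} asserts that $2^{\Lk_{(\alpha,0)}}\ge p_2+(1-p_2)2^{\Q}$ whenever $p_1,p_2\in[0,1]$ satisfy $p_1\max_x\|I/2-\rho^x\|_{\tr}\le\alpha$ and
\[
3(p_1-p_2)^2-6(p_1+p_2)+3\le0.
\]
Here $\|I/2-\rho^x\|_{\tr}=1/4$, so $p_1=p_2=1/3$ is feasible. This would give at least $4/3$.
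\end{itemize}
The arguments for the first and third claims control the state averaged over Eve's outcomes, whereas~\eqref{eq:gentle} concerns the state conditioned on her outcome. The argument for the second keeps the set of gentle POVMs fixed, although that set depends on the encoding.
\end{remark}

\section{Numerical Example}\label{sec:num}
The BB84 encoding uses the four states $\ket0$, $\ket1$, and $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. For $\delta=0$ we can compute its leakage exactly and compare it with Proposition~\ref{prop:bounds}. The answer is an outcome-by-outcome analogue of the gain--disturbance bound of Fuchs \emph{et al.}~\cite{fggnp}, with $\alpha^2$ in the role of the error rate.

\begin{proposition}[BB84 Encoding]
For $0\le\alpha\le1/\sqrt2$,
\[
\Lk_{(\alpha,0)}=\log_2\big(1+2\alpha\sqrt{1-\alpha^2}\big).
\]
\end{proposition}

\begin{proof}
Write $\alpha=\sin\theta$ with $\theta\in[0,\pi/4]$, and let $\sigma=\diag(1,-1)$. The operators $(I\cos\theta\pm\sigma\sin\theta)/\sqrt2$ leave the states $\ket0,\ket1$ undisturbed and move $\ket+,\ket-$ by $\alpha$. They implement the POVM $(I\pm\sigma\sin2\theta)/2$, for which $g=1+\sin2\theta$.

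Conversely, let $\B$ satisfy~\eqref{eq:gentle} with $\delta=0$, and let $\{u,v\}$ be either of the two bases. If $B_yu$ and $B_yv$ are nonzero, their lines make angles at most $\theta$ with $\mathbb{C}u$ and $\mathbb{C}v$, respectively. By the triangle inequality for angles between lines, they are at angle at least $\pi/2-2\theta$ from each other. Hence
\[
|\langle B_yu,B_yv\rangle|\le\|B_yu\|\,\|B_yv\|\sin2\theta\le\tfrac12\tr(F_y)\sin2\theta,
\]
which also holds if either vector is zero. The states of the other basis are $(u\pm v)/\sqrt2$. They produce outcome $y$ with probability
\[
\tfrac12\tr F_y\pm\operatorname{Re}\langle B_yu,B_yv\rangle\le\tfrac12(1+\sin2\theta)\tr F_y.
\]
This covers all four states. Since $\sum_y\tr F_y=2$, we get $g(\F)\le1+\sin2\theta$.
\end{proof}

At $\alpha=0.1$ and $\delta=0$, the leakage is about $0.2618$ bits, while Proposition~\ref{prop:bounds} gives about $0.2607$ bits. The measurement in our proof is thus nearly optimal here. The value $0.7608$ reported in~\cite{fk} is not a valid lower bound at these parameters.

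\section{Conclusions and Future Work}\label{sec:conc}
For $(\alpha,\delta)\neq(0,0)$, the axioms for gentle quantum leakage follow from a point-to-line estimate, a binary guessing game, and unitary conjugation. The same construction gives an explicit lower bound. Our counterexample refutes the exact depolarizing formula of~\cite{fk}, but it does not decide whether depolarizing noise always reduces the leakage. That question, and the exact BB84 leakage for $0<\delta<1$, are left for future work.

\end{document}
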